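\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{ex}{Example}

\newcommand{\llr}[1]{\langle\!\langle{#1}\rangle\!\rangle}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\Pay}{\mathit{Pay}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\Attr}{\mathit{Attr}}
\newcommand{\SE}{\mathit{SE}}
\newcommand{\Buchi}{\text{\textit{B\"uchi}}}
\newcommand{\coBuchi}{\text{\textit{co-B\"uchi}}}
\newcommand{\Parity}{\mathit{Parity}}
\newcommand{\subarena}[2]{{#1\mathbin{\upharpoonright}#2}}
\renewcommand{\abstractname}{Summary}

\title{Short Proofs for Constrained Secure Equilibria\\
  in Multi-Player Games with Prefix-Independent Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
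Mizuno, Takata and Seki characterized the states of a multi-player
turn-based game at which some secure equilibrium (SE) has a prescribed
payoff profile, and bounded the complexity of recognizing these states.
We prove their characterization in two paragraphs, for all
prefix-independent objectives and without determinacy.
For finite arenas we also prove all of their complexity bounds, assuming
only the hardness of satisfiability and of alternating reachability.
One recursion gives the three upper bounds, and one game gives both lower
bounds for parity objectives.
If the objectives are all B\"uchi or all co-B\"uchi, the recursion takes
polynomial time. These two cases, previously placed in co-NP and NP, are
therefore P-complete.

\smallskip\noindent
\textbf{Key words:} secure equilibrium, constrained existence,
prefix-independent objective, P-completeness
\end{abstract}


\section{Introduction}

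A program and the components it interacts with can be modeled as players
who move a token along a graph, each pursuing an objective of her own.
Synthesizing the program then amounts to finding strategies that nobody
wishes to abandon and under which the right players win.
A \emph{Nash equilibrium} (NE) excludes only deviations that benefit the
deviator. A \emph{secure equilibrium} (SE) also excludes deviations that cost
her nothing, help nobody and hurt somebody.

Chatterjee et al.~\cite{CHJ06} introduced SE for two players.
Weighted games were treated by Bruy\`ere et al.~\cite{BMR14}, and existence
with more players by De Pril et al.~\cite{PFK14}.
Mizuno et al.~\cite{MTS25} studied the \emph{constrained SE existence
problem}, which asks for an SE with a given payoff profile~$v$.
Their main theorem says that one exists exactly when some play with
payoff~$v$ stays inside an intersection of winning regions.
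Their proof complements these regions by determinacy~\cite{GH82} and
analyzes the resulting cases.
Their complexity bounds rest in addition on results about Rabin and Streett
games~\cite{EJ88}, Muller games~\cite{HD05}, one-player games~\cite{CH12},
doomsday equilibria~\cite{CDFR17}, generalized parity games~\cite{CHP07}
and two-player SE~\cite{CHJ06}.

We prove the characterization and all the bounds without any of these
results. Three observations suffice.
First, an SE already contains the strategies that put its outcome inside
the winning regions, so no region has to be complemented.
This gives the characterization for all prefix-independent objectives
(Theorem~\ref{thm:main}), which include every class considered
in~\cite{MTS25}.
Second, each game to be solved is a Boolean combination of just three
conditions, however many players there are. This replaces the separate
translations into Streett and Rabin games and improves two of the bounds.
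Third, for two players the single game built from a CNF formula has an SE
with payoff $(1,1)$ or one with payoff $(1,0)$ according as the formula is
satisfiable or not.
Table~\ref{table:comp} compares the bounds.

\begin{table}[tb]
  \centering
  \caption{Bounds for constrained SE existence on finite arenas.}
  \label{table:comp}
  \smallskip
  \begin{tabular}{lccc}
  \toprule
    & B\"uchi & co-B\"uchi & Parity, Muller \\
  \midrule
    Upper bound in \cite{MTS25} & co-NP & NP & PSPACE \\
    Upper bound here (Th.~\ref{thm:upper}) & P & P & PSPACE \\
    Lower bound in both (Th.~\ref{thm:phard}, \ref{thm:parity})
      & P-hard & P-hard & NP-hard, co-NP-hard \\
  \bottomrule
  \end{tabular}
\end{table}

The tools themselves are not new.
Sustaining a play by threatening the first deviator is the usual way to
build an NE~\cite{Umm08,LR13}; see the survey~\cite{Bru17}, which works with
total preference orders. (Those of SE are not total for three or more
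players.)
Reading the threats off the equilibrium is how Chatterjee et
al.~\cite[Lemma~1 of the arXiv version]{CDFR17} treat doomsday equilibria.
That lemma is the closest precedent for our proof of
Theorem~\ref{thm:main}, and it also led to polynomial algorithms for
B\"uchi and co-B\"uchi objectives in their setting.
Our recursion is a form of the algorithm of McNaughton~\cite{McN93} and
Zielonka~\cite{Zie98}. Our reduction adapts the clause--literal games
of~\cite{EJ88,CHP07}, with a strategy that maintains a truth assignment, a
device familiar from hardness proofs for Muller games~\cite{HD05}.
What we contribute is the shorter route through these tools and the
polynomial-time bounds for SE, which to our knowledge are new.


\section{Definitions}

The model is that of~\cite{MTS25}. The players are $I=\{1,\dots,n\}$, and
$-i$ abbreviates $I\setminus\{i\}$.

\subsection{Game Arena}

An \emph{arena} $\calA=(S,(S_i)_{i\in I},E)$ is a finite directed graph
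$(S,E)$ in which every state has a successor, with $S$ partitioned into the
sets $S_i$ of states \emph{owned} by the players.
A \emph{play} is an infinite path.
The restriction of $\calA$ to $U\subseteq S$ is written
$\subarena{\calA}{U}$.

\subsection{Winning Objectives}

An \emph{objective} is a set $\varphi\subseteq S^\omega$, and $\neg\varphi$
is its complement. It is \emph{prefix-independent} if
$h\pi\in\varphi\Leftrightarrow\pi\in\varphi$ for all $h\in S^*$ and
$\pi\in S^\omega$. Boolean operations preserve this property.

$\Buchi(B)$ requires infinitely many visits to $B\subseteq S$, and
$\coBuchi(B)=\neg\Buchi(B)$.
For $p\colon S\to\mathbb{N}$, $\Parity(p)$ requires the least value of $p$
seen infinitely often to be even.
A \emph{Muller} objective is given by a Boolean formula over the objectives
$\Buchi(\{s\})$, $s\in S$, and is thus prefix-independent.
The other classes in~\cite{MTS25} (B\"uchi, co-B\"uchi, parity, Streett and
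Rabin) are Muller objectives with formulas of polynomial size.

A \emph{game} is an arena with an objective $\varphi_i$ for each player.
The \emph{payoff} $\Pay(\rho)\in\{0,1\}^n$ of a play $\rho$ has $i$th entry
$1$ iff $\rho\in\varphi_i$, in which case $i$ \emph{wins}.

\subsection{Strategies}

Since the players move at disjoint sets of states, we regard a
\emph{strategy profile} as one map $\sigma\colon S^+\to S$ such that
$\sigma(hs)$ is always a successor of~$s$.
The strategy of $i$ is its restriction to $S^*S_i$.
For $P\subseteq I$, let $\Out_s(\sigma,P)$ consist of the plays
$s_0s_1\dots$ with $s_0=s$ such that $s_{k+1}=\sigma(s_0\dots s_k)$ whenever
the owner of $s_k$ is in~$P$.
The only member of $\Out_s(\sigma,I)$ is the \emph{outcome} of $\sigma$
from~$s$. The members of $\Out_s(\sigma,-i)$ are exactly the outcomes that
$i$ can produce by changing her strategy, since she can follow any one of
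them move by move. The \emph{winning region} of $P$ for $\varphi$ is
\[
  \llr{P}(\varphi)=\{\,s\in S\mid \Out_s(\sigma,P)\subseteq\varphi
  \text{ for some }\sigma\,\}.
\]
For the full coalition, $\llr{I}_{\subarena{\calA}{U}}(\varphi)$ is the set
of first states of the plays in $\varphi\cap U^\omega$. This makes sense
even if $\subarena{\calA}{U}$ has dead ends.

\subsection{Secure Equilibria}

For $u,v\in\{0,1\}^n$, write $u<v$ if $u\le v$ componentwise and $u\ne v$.
Player $i$ \emph{prefers} $u$ to $v$ if $u_i>v_i$, or if $u_i=v_i$ and $u<v$.

\begin{dfn}
A profile $\sigma$ with outcome $\rho$ from $s$ is an \emph{SE at $s$} if
there are no $i\in I$ and $\pi\in\Out_s(\sigma,-i)$ such that $i$ prefers
$\Pay(\pi)$ to $\Pay(\rho)$.
We write $s\in\SE_v$ if the outcome of some SE at $s$ has payoff~$v$.
\end{dfn}


\section{Characterization of SE without Determinacy}

\begin{dfn}
The \emph{constrained SE existence problem} takes a game, a state $s$ and a
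\emph{constraint} $v\in\{0,1\}^n$, and asks whether $s\in\SE_v$.
\end{dfn}

Fix $v$. Put $W=\{i\mid v_i=1\}$, $L=I\setminus W$,
$\varphi_W=\bigcap_{i\in W}\varphi_i$,
$\varphi_L=\bigcup_{i\in L}\varphi_i$, and
\begin{equation}\label{eq:psi}
  \psi_i=\begin{cases}
    \varphi_W\cup\varphi_L\cup\neg\varphi_i & \text{if } i\in W,\\
    (\varphi_W\cup\varphi_L)\cap\neg\varphi_i & \text{if } i\in L.
  \end{cases}
\end{equation}
A play has payoff $v$ iff it lies in $\varphi_W\cap\neg\varphi_L$, and
payoff $<v$ iff it lies outside $\varphi_W\cup\varphi_L$.
A player in $W$ prefers a payoff to $v$ iff she wins \emph{and} it is $<v$;
a player in $L$ does so iff she wins \emph{or} it is $<v$.
So $\psi_i$ says that $i$ does not prefer the payoff to~$v$.
Hence a profile $\sigma$ whose outcome from $s$ has payoff $v$ is an SE at
$s$ iff
\begin{equation}\label{eq:se}
  \Out_s(\sigma,-i)\subseteq\psi_i\quad\text{for all } i\in I.
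\end{equation}

\begin{thm}[{\cite[Theorem~1]{MTS25}}]\label{thm:main}
In a game with prefix-independent objectives,
\[
  \SE_v=\llr{I}_{\subarena{\calA}{A_v}}(\varphi_W\cap\neg\varphi_L),
  \qquad\text{where } A_v=\bigcap_{i\in I}\llr{-i}(\psi_i).
\]
\end{thm}

\begin{proof}
We show that a play $\rho=s_0s_1\dots$ with payoff $v$ is the outcome of an
SE at $s_0$ iff it stays in~$A_v$.
Let $\sigma$ be such an SE. Fix $i$ and $k$, and put $h=s_0\dots s_{k-1}$
and $\tau(g)=\sigma(hg)$.
If $\pi\in\Out_{s_k}(\tau,-i)$, then
$h\pi\in\Out_{s_0}(\sigma,-i)\subseteq\psi_i$, so $\pi\in\psi_i$.
Thus $\tau$ witnesses $s_k\in\llr{-i}(\psi_i)$.

Conversely, let $\rho$ stay in $A_v$. For each $k$, let $\tau_k$ witness
$s_k\in\llr{-j}(\psi_j)$, where $j$ owns~$s_k$. Define $\sigma$ on the
sequences that start with $s_0$ by
\[
  \sigma(s_0\dots s_k)=s_{k+1},\qquad
  \sigma(s_0\dots s_k\,t\,g)=\tau_k(s_k\,t\,g)
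  \quad (t\in S\setminus\{s_{k+1}\},\ g\in S^*),
\]
and arbitrarily elsewhere. Its outcome is $\rho$, which has payoff $v$ and
so lies in every~$\psi_i$.
Any other $\pi\in\Out_{s_0}(\sigma,-i)$ first leaves $\rho$ just after some
position~$k$. That move disobeys $\sigma$, so $i$ owns~$s_k$.
The suffix of $\pi$ from position $k$ therefore lies in
$\Out_{s_k}(\tau_k,-i)\subseteq\psi_i$, and so $\pi\in\psi_i$.
This is~\eqref{eq:se}.
\end{proof}

The proof uses neither the finiteness of $S$ nor any regularity of the
objectives. Prefix-independence is implicit in~\cite{MTS25}, where it holds
for all the classes considered. It cannot be omitted.

\begin{ex}
Let player~1 own $a$ and player~2 own $b$, with edges $a\to a$, $a\to b$ and
$b\to b$. Player~1 wins iff both states are visited, and player~2 always
wins. For $v=(1,1)$, moving from $a$ to $b$ is an SE with payoff~$v$.
But $\psi_1=S^\omega$ and $\psi_2=\varphi_1$, so $A_v=\{a\}$, and the only
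play in $A_v$ has payoff $(0,1)$.
\end{ex}

For arbitrary objectives one must remember the prefix. The same proof then
shows that a play $s_0s_1\dots$ with payoff $v$ is the outcome of an SE iff
$s_k\in\llr{-i}(\{\pi\mid s_0\dots s_{k-1}\pi\in\psi_i\})$ for all $i$
and~$k$.


\section{The Complexity of Constrained SE Existence}

We now turn to Theorems~2--7 of~\cite{MTS25}.

\subsection{Upper Bounds}

An \emph{atom} is a generalized B\"uchi objective
$\Buchi(B_1)\cap\dots\cap\Buchi(B_r)$ with $r\ge0$, given by the list of its
\emph{targets} $B_1,\dots,B_r$.
We run the McNaughton--Zielonka recursion and measure its depth in atoms.

\begin{lem}\label{lem:solve}
Let $\varphi$ be given by a Boolean formula over $d$ atoms with $b$ targets
in all, and let $P\subseteq I$.
Then $\llr{P}(\varphi)$ can be computed in polynomial space, and in time
$(b|S|+1)^d$ times a polynomial in the input size.
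\end{lem}

\begin{proof}
There are two sides: $P$, who wants $\varphi$, and $I\setminus P$, who wants
$\neg\varphi$. Call $U\subseteq S$ a \emph{subarena} if
$\subarena{\calA}{U}$ has no dead ends.
Within $U$, the \emph{attractor} $\Attr_\alpha(X)$ of a side $\alpha$ is
obtained from $X\cap U$ by repeatedly adding states of $\alpha$ that have a
successor in the set, and states of the other side that have all their
successors in~it.
From the attractor $\alpha$ can force a visit to~$X$. Its complement in $U$
is a subarena that no move of $\alpha$ within $U$ leaves.

By induction on $|U|$, we split each subarena $U$ into the states from which
one side wins in $\subarena{\calA}{U}$ and those from which the other does.
Let $U\neq\emptyset$.
Call an atom \emph{live} if all its targets meet $U$; the other atoms fail on
every play in~$U$.
Let $\alpha$ be the side that wins when exactly the live atoms hold, and
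$\beta$ the other side.
For each target $B$ of a live atom, recursively solve the smaller subarena
$U_B=U\setminus\Attr_\alpha(B)$.

Suppose that $\alpha$ wins everywhere in every $U_B$. Then $\alpha$ wins
everywhere in $U$ by treating these targets cyclically, as follows.
While treating $B$, follow a winning strategy for $U_B$ as long as the play
is in~$U_B$. Once it is outside, force a visit to $B$, let one more move be
made, and pass to the next target.
Either the play eventually follows a winning strategy in some $U_B$ forever,
or it satisfies all live atoms. In both cases $\alpha$ wins.
(If there is no target to treat, every play satisfies the live atoms.)

Otherwise $\beta$ wins in some $U_B$ from a nonempty set~$Z$.
Since $\alpha$ cannot leave $U_B$, side $\beta$ wins in $U$ from $Z$, and
hence from $Y=\Attr_\beta(Z)$. Continue with $U\setminus Y$.
The winner from a state of $U\setminus Y$ is the same there as in $U$,
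because $\beta$ cannot move into $Y$ and $\alpha$ loses by doing so.

Implement this continuation as a loop. A call then has at most $|S|$ rounds,
each making at most $b$ recursive calls.
Since $U_B$ misses $B$, each recursive call has fewer live atoms than its
caller. The call tree thus has depth at most $d$ and at most $(b|S|+1)^d$
nodes, each of which uses polynomial time and space of its own.
\end{proof}

\begin{thm}\label{thm:upper}
With the number of players part of the input, the constrained SE existence
problem is in P if the objectives are all B\"uchi or all co-B\"uchi, and in
PSPACE if they are Muller objectives.
\end{thm}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to compute the $n$ regions
$\llr{-i}(\psi_i)$, repeatedly delete dead ends from their intersection, and
compute $\llr{I}(\varphi_W\cap\neg\varphi_L)$ in what remains.
Each of these objectives is a Boolean combination of $\varphi_W$,
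$\varphi_L$ and one~$\varphi_i$.
A union of B\"uchi objectives is a B\"uchi objective. So these three are
atoms in the B\"uchi case, and their complements are atoms in the
co-B\"uchi case. Lemma~\ref{lem:solve} applies with $d=3$ and $b\le n+2$.
In the Muller case, use its space bound with the atoms $\Buchi(\{s\})$.
\end{proof}

\subsection{Lower Bounds}

Let $n=2$. For $v=(1,0)$, equation~\eqref{eq:psi} gives $\psi_1=S^\omega$
and $\psi_2=\varphi_1\cap\neg\varphi_2$. Thus~\eqref{eq:se} becomes the
following fact, known from~\cite{CHJ06}:
\begin{equation}\label{eq:ten}
  s\in\SE_{(1,0)}\iff
  \text{player~1 can force payoff $(1,0)$ from $s$.}
\end{equation}

\begin{thm}\label{thm:phard}
The constrained SE existence problem is P-hard for two players with B\"uchi
objectives, and for two players with co-B\"uchi objectives.
\end{thm}

\begin{proof}
It is P-hard to decide whether player~1 can force a visit from $s$ to a set
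$T$ in a two-player arena (alternating reachability~\cite{Imm81}).
Replace the edges out of each state of $T$ by a self-loop.
Give player~1 the objective $\Buchi(T)$ or $\coBuchi(S\setminus T)$, each of
which now says that $T$ is visited.
Give player~2 the empty objective $\Buchi(\emptyset)=\coBuchi(S)$, and
apply~\eqref{eq:ten}.
\end{proof}

\begin{thm}\label{thm:parity}
For two players with parity objectives, the constrained SE existence problem
is NP-hard with constraint $(1,1)$ and co-NP-hard with constraint $(1,0)$.
\end{thm}

\begin{proof}
Let $F$ be a CNF formula over $x_1,\dots,x_m$ with nonempty clauses.
Its satisfiability is NP-hard to decide~\cite{Coo71}.
Take as states the clauses, the literals and a further state~$s$.
At $s$, player~1 either stays or moves to a clause. At a clause, player~2
moves to one of its literals. From a literal, player~1 must return to~$s$.
Player $i$ has the objective $\Parity(p_i)$, where
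\[
  p_1(x_k)=p_2(x_k)=2k,\qquad
  p_1(\bar x_k)=2k+1,\qquad p_2(\bar x_k)=2k-1,
\]
and $p_1=p_2=2m+2$ on the other states.
If no literal occurs infinitely often, the payoff is $(1,1)$.
Otherwise let $k$ be the least index of a literal that does.
The payoff is $(1,1)$, $(0,0)$ or $(1,0)$ according as only $x_k$, only
$\bar x_k$, or both occur infinitely often.

Suppose that $F$ is satisfiable. Player~2 rules out $(1,0)$ by always
choosing a literal that is true under one fixed satisfying assignment.
So $s\notin\SE_{(1,0)}$ by~\eqref{eq:ten}.
If moreover player~1 always stays at $s$, we get an SE with payoff $(1,1)$:
player~2 never moves, and the only payoff that player~1 prefers is $(1,0)$.

Suppose that $F$ is unsatisfiable. Player~1 keeps an assignment, initially
arbitrary. She always moves to a clause that it falsifies, and then flips
the variable of the literal chosen by player~2.
Each visit to a literal turns it from false to true, so for every $k$ the
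visits to $x_k$ and $\bar x_k$ alternate.
She thus forces $(1,0)$, and $s\in\SE_{(1,0)}$ by~\eqref{eq:ten}.
Since she prefers $(1,0)$ to $(1,1)$, also $s\notin\SE_{(1,1)}$.
\end{proof}


\section{Conclusion}

For prefix-independent objectives, the characterization of constrained SE
follows by shifting one strategy profile and gluing others along a play.
All the complexity bounds of~\cite{MTS25} have elementary proofs, and the
B\"uchi and co-B\"uchi cases are P-complete.
We have not narrowed the gap between the bounds for parity objectives.


\begin{thebibliography}{99}\small

\bibitem{CHJ06}
K.~Chatterjee, T.A.~Henzinger, and M.~Jurdzi\'nski,
``Games with secure equilibria,''
Theor.\ Comput.\ Sci., vol.~365, pp.~67--82, 2006.

\bibitem{BMR14}
V.~Bruy\`ere, N.~Meunier, and J.-F.~Raskin,
``Secure equilibria in weighted games,''
CSL-LICS, Article~26, 2014.

\bibitem{PFK14}
J.~De~Pril, J.~Flesch, J.~Kuipers, G.~Schoenmakers, and K.~Vrieze,
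``Existence of secure equilibrium in multi-player games with perfect
information,'' MFCS, LNCS~8635, pp.~213--225, 2014.

\bibitem{MTS25}
H.~Mizuno, Y.~Takata, and H.~Seki,
``Complexity of the existence of constrained secure equilibria in
multi-player games,'' arXiv:2509.01870, 2025.

\bibitem{GH82}
Y.~Gurevich and L.~Harrington,
``Trees, automata, and games,'' STOC, pp.~60--65, 1982.

\bibitem{EJ88}
E.A.~Emerson and C.S.~Jutla,
``The complexity of tree automata and logics of programs,''
FOCS, pp.~328--337, 1988.

\bibitem{HD05}
P.~Hunter and A.~Dawar,
``Complexity bounds for regular games,''
MFCS, LNCS~3618, pp.~495--506, 2005.

\bibitem{CH12}
K.~Chatterjee and T.A.~Henzinger,
``A survey of stochastic $\omega$-regular games,''
J.\ Comput.\ Syst.\ Sci., vol.~78, pp.~394--413, 2012.

\bibitem{CDFR17}
K.~Chatterjee, L.~Doyen, E.~Filiot, and J.-F.~Raskin,
``Doomsday equilibria for omega-regular games,''
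Inf.\ Comput., vol.~254, pp.~296--315, 2017. arXiv:1311.3238.

\bibitem{CHP07}
K.~Chatterjee, T.A.~Henzinger, and N.~Piterman,
``Generalized parity games,''
FoSSaCS, LNCS~4423, pp.~153--167, 2007.

\bibitem{Umm08}
M.~Ummels,
``The complexity of Nash equilibria in infinite multiplayer games,''
FoSSaCS, LNCS~4962, pp.~20--34, 2008.

\bibitem{LR13}
S.~Le~Roux,
``Infinite sequential Nash equilibrium,''
Log.\ Methods Comput.\ Sci., vol.~9, no.~2, 2013. arXiv:1302.3973.

\bibitem{Bru17}
V.~Bruy\`ere,
``Computer aided synthesis: a game-theoretic approach,''
DLT, 2017. arXiv:1706.00652.

\bibitem{McN93}
R.~McNaughton,
``Infinite games played on finite graphs,''
Ann.\ Pure Appl.\ Logic, vol.~65, pp.~149--184, 1993.

\bibitem{Zie98}
W.~Zielonka,
``Infinite games on finitely coloured graphs with applications to automata
on infinite trees,''
Theor.\ Comput.\ Sci., vol.~200, pp.~135--183, 1998.

\bibitem{Imm81}
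N.~Immerman,
``Number of quantifiers is better than number of tape cells,''
J.\ Comput.\ Syst.\ Sci., vol.~22, pp.~384--406, 1981.

\bibitem{Coo71}
S.A.~Cook,
``The complexity of theorem-proving procedures,''
STOC, pp.~151--158, 1971.

\end{thebibliography}

\end{document}
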